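\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\hB}{\widehat B}
\newcommand{\one}{\mathbf 1}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{A sharp dichotomy for symmetric versions of the sparse column-wise inverse operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse column-wise inverse operator (SCIO) fits the columns of a precision matrix separately and symmetrizes afterwards. We ask how much symmetry can be moved into the optimization itself. For penalties that couple each entry with its transpose, the guarantees of SCIO under weak sparsity survive if and only if one directional derivative of the penalty is positive. Otherwise a diagonal entry can diverge linearly in the dimension. In particular, on a Gaussian model of bounded degree where SCIO has error of order $\sqrt{\log p/n}$, the D-trace estimator has an entry of size at least $p/n$. This gives a negative answer, for D-trace, to a question of Wu, Wang and Liu.
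\end{abstract}

\noindent\textbf{keywords:} D-trace loss, Gaussian graphical model, Lasso, precision matrix, symmetrization, weak sparsity

\section{Introduction}

A precision matrix $\Omega=\Sigma^{-1}$ is symmetric, but many of its estimators ignore this fact until their last step. The Dantzig-type methods of \cite{yuan} and \cite{clime}, the scaled Lasso of \cite{sun} and the SCIO method of \cite{liu} solve one problem per column and then reconcile the two estimates of each entry. Other methods use symmetry from the start. The D-trace estimator of \cite{zhang}, which is also the Gaussian score matching estimator of \cite{lin}, minimizes the SCIO loss over symmetric matrices. The paired group Lasso of \cite{fht} takes an intermediate route and penalizes the Euclidean norm of each pair of transposed coefficients.

The theory for the two groups is uneven. \cite{wu} proved that SCIO turns any entrywise accurate, positive semidefinite covariance estimator into an accurate estimator of a weakly sparse $\Omega$. They need no irrepresentability condition and no bound on $\|\Sigma\|_2$. A recent analysis of SCIO with normal scores also avoids irrepresentability \citep{ns}. The entrywise and spectral guarantees of \cite{zhang} and \cite{lin} do assume it. \cite{wu} found that SCIO and D-trace behave alike in simulations, and asked whether D-trace attains the optimal rates under weak sparsity. The closest negative results that we know of concern graph selection in fixed dimension \citep{meinshausen,heinavaara}, and they do not rule out such rates.

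In this article we consider a wider question: which ways of coupling an entry with its transpose preserve the guarantees of SCIO? One might expect all of them to do so, since they only add correct information. The answer depends on a single number $\kappa$, the marginal penalty for moving an entry away from zero when its transpose is already nonzero. If $\kappa>0$, the bounds of \cite{wu} hold up to constants. If $\kappa\le0$, they fail in the element-wise, spectral, matrix $\ell_1$ and Frobenius norms. The second case contains D-trace and the paired group penalty, and for both the failure occurs with an ordinary Gaussian sample covariance matrix.

The mechanism is as follows. Suppose that the variables share a common factor, and that one variable is a cheap proxy for it. A constant fraction of the columns may then select the proxy by mistake, each with a small coefficient. The symmetrization step of SCIO removes these entries. When $\kappa\le0$, however, they give the column of the proxy about $p$ predictors that are effectively unpenalized. That column overfits, and its diagonal entry diverges. The main work is to produce this effect in a model of bounded degree. We start from a Gaussian free field, a family that \cite{kelner} also used as ill-conditioned test cases, and modify it so that the relevant optimality conditions can be solved exactly.

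Section 2 states the dichotomy for an arbitrary covariance estimator. Section 3 treats the sample covariance matrix. Section 4 discusses the scope of the results, and the Appendix contains the proofs.

\section{Main results}

We write $|\cdot|_r$ for vector norms. For a matrix, $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the element-wise norms, $\|\cdot\|_{L_1}$ is the largest absolute column sum, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The $j$th column of $B=(b_{ij})$ is $b_j$, and $\one_A$ is the indicator vector of a set $A$. For $0\le q<1$, with $0^0=0$, the parameter class is
\[
\U_q(s,M)=\Big\{\Omega\succ0:\ \max_j\sum_i|\omega_{ij}|^q\le s,\ \|\Omega\|_{L_1}\le M\Big\}.
\]
The covariance estimator $\hS$ is always positive semidefinite.

\subsection{SCIO with coupled entries}

Let $\hB$ be any minimizer over $\R^{p\times p}$ of
\begin{equation}\label{obj}
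F(B)=\frac12\tr(B\T\hS B)-\tr B+\lambda P(B),\qquad P(B)=\sum_{i<j}N(b_{ij},b_{ji})+\sum_i|b_{ii}|.
\end{equation}
We call $N$ a \emph{coupling} if it is a norm on $\R^2$ with
\[
N(a,b)=N(b,a),\qquad N(1,1)=2,\qquad N(|a|,|b|)\le N(a,b),
\]
or if it is the function $N_\infty$ that equals $2|a|$ when $a=b$ and $+\infty$ otherwise. The second condition fixes the scale of $\lambda$. The third says that disagreement in sign is not favored. The final estimator $\widetilde\Omega$ keeps, for each pair, whichever of $\hat b_{ij}$ and $\hat b_{ji}$ is smaller in absolute value, as in \cite{clime}.

Symmetry and convexity give $N(a,b)\ge N(|a|,|b|)\ge|a|+|b|$, so $P(B)\ge\|B\|_1$. Linearizing the loss at $\Omega$ then shows that a minimizer exists whenever $\lambda>\|\hS\Omega-I\|_\infty$. Define
\[
\kappa(N)=\lim_{x\downarrow0}\frac{N(x,1)-N(0,1)}{x},\qquad \kappa(N_\infty)=-\infty .
\]
The main examples are listed below.
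\begin{center}
\begin{tabular}{llc}
\hline
Method & $N(a,b)$ & $\kappa$\\ \hline
SCIO & $|a|+|b|$ & $1$\\
Fused penalty, $\gamma\ge0$ & $|a|+|b|+\gamma|a-b|$ & $1-\gamma$\\
Sparse group penalty, $0<\alpha<1$ & $\alpha(|a|+|b|)+(1-\alpha)\sqrt{2(a^2+b^2)}$ & $\alpha$\\
Paired group penalty & $\sqrt{2(a^2+b^2)}$ & $0$\\
D-trace & $N_\infty(a,b)$ & $-\infty$\\ \hline
\end{tabular}
\end{center}

\subsection{The dichotomy}

We begin with the positive half. Its proof adapts the column-wise arguments of \cite{clime} and \cite{wu}.

\begin{theorem}\label{t1}
Let $\kappa=\kappa(N)>0$ and $\Omega\in\U_q(s,M)$. If $\lambda>0$ and $\lambda\ge2\kappa^{-1}M\|\hS-\Sigma\|_\infty$, then
\[
\|\widetilde\Omega-\Omega\|_\infty\le6M\lambda,\qquad \|\widetilde\Omega-\Omega\|_{L_1}\le8\kappa^{-1}s(6M\lambda)^{1-q}.
\]
\end{theorem}

Up to constants these are the bounds in Theorem 2 of \cite{wu}, without its upper restriction on $s\lambda^{1-q}$. Their applications to heavy-tailed, non-paranormal and matrix variate data therefore extend to every coupling with $\kappa>0$. The next theorem shows that no other coupling has such a guarantee, however large $\lambda$ is relative to the error of $\hS$.

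\begin{theorem}\label{t2}
There are absolute constants $M$ and $K$ with the following property. Let $\kappa(N)\le0$ and $\eta>0$. There is $c=c(N,\eta)>0$ such that, whenever $0<\lambda\le c$ and $p\lambda^2\ge1/c$, one can find $\Omega\in\U_0(144,M)$ with $\max_i\sigma_{ii}\le K$, and $\hS\succeq0$ with $\|\hS-\Sigma\|_\infty\le\eta\lambda$, for which every minimizer of \eqref{obj} satisfies
\[
\max_i\hat b_{ii}\ge c\,p\lambda^2 .
\]
\end{theorem}

Since $\omega_{ii}\le M$, the element-wise, spectral and matrix $\ell_1$ errors of $\widetilde\Omega$ are unbounded as $p\to\infty$ with $\lambda$ fixed. So is $p^{-1}\|\widetilde\Omega-\Omega\|_F^2$. No thresholding or symmetrization of the off-diagonal entries can repair this. The conclusion applies to every $q$, because $\U_0(144,M)\subset\U_q(144M^q,M)$. For the fused penalty, the guarantee holds exactly when $\gamma<1$.

\begin{remark}\label{r1}
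When $N$ is a norm, the order $p\lambda^2$ is sharp. Let $\Omega\in\U_0(s,M)$ have support $S$. Put $L=N(1,0)$, $H=\hB-\Omega$ and $\delta=\|\hS-\Sigma\|_\infty$, and suppose $\lambda\ge2M\delta$. The inequality $F(\hB)\le F(\Omega)$ gives $\|H\|_1\le2(L+1)\|H_S\|_1$. The KKT condition gives $|h_j|_\infty\le M\{(L+1)\lambda+\delta|h_j|_1\}$. For fixed $s,M$ and small $\lambda$, summing over $j$ yields $\|H\|_1=O(p\lambda)$, and hence $\|H\|_\infty=O(\lambda+p\lambda^2)$.
\end{remark}

\section{Application to the sample covariance matrix}

The matrix $\hS$ in Theorem \ref{t2} is chosen adversarially. We now let $\hS=n^{-1}\sum_{l}(X_l-\bar X)(X_l-\bar X)\T$ for independent $X_1,\dots,X_n\sim\mathcal N(0,\Sigma)$.

\subsection{The usual tuning}

Put $\nu=\min_xN(x,1)$. From $|x|+1\le N(|x|,1)\le N(x,1)$ and $N(1,1)=2$, we see that $\nu\in[1,2]$ and that the minimum is attained at some $x_*\in[0,1]$. We use a quantitative form of the condition $\kappa\le0$.

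\begin{itemize}
\item[(A).] For some such $x_*$ there are constants $\mu$ and $L$ such that
\[
N(x_*+\xi,1+\mu\xi)\le\nu(1+\mu\xi)+L\xi^2\quad\text{for all }\xi\in\R .
\]
\end{itemize}

If $x_*>0$, then (A) holds with $\mu=1/x_*$, because $|1+t|\le1+t+t^2/2$. This covers D-trace, every coupling with $\kappa<0$, and the fused penalty with $\gamma=1$. The paired group penalty satisfies (A) with $x_*=\mu=0$.

\begin{theorem}\label{t3}
Suppose that $N$ satisfies (A). There are positive constants $M,K,C_0,c_0$ depending only on $N$, and for every large $p$ a matrix $\Omega\in\U_0(144,M)$ with $\max_i\sigma_{ii}\le K$, such that the following holds with probability at least $0.99$. For all $\lambda$ with
\begin{equation}\label{range}
C_0\sqrt{\frac{\log p}{n}}\le\lambda\le c_0\min\Big\{1,\frac{\sqrt p}{n}\Big\},
\end{equation}
every minimizer of \eqref{obj} satisfies $\max_i\hat b_{ii}\ge p/n$.
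\end{theorem}

If $\log p=o(n)$ and $n\log p=o(p)$, the range \eqref{range} eventually contains $C\sqrt{\log p/n}$ for every fixed $C\ge C_0$. The model then satisfies assumptions (A1) and (A2) of \cite{wu}. Thus, on the same data and with the same $\lambda$, SCIO has spectral error $O_P(\sqrt{\log p/n})$ while the error of D-trace tends to infinity. If $p/n^2\to\infty$, its normalized Frobenius error diverges as well.

\begin{remark}
Theorems \ref{t2} and \ref{t3} remain true, with other constants, when the diagonal is not penalized. Their proofs still apply if $\sum_i|b_{ii}|$ is replaced by $\sum_ib_{ii}$, which only multiplies the left side of \eqref{key} below by $1-\lambda$. The substitution $B=(1-\lambda)B'$ turns that problem into the one with an unpenalized diagonal and tuning parameter $\lambda/(1-\lambda)$.
\end{remark}

\subsection{Arbitrary tuning}

If $M$ may grow logarithmically, then even an oracle choice of $\lambda$ does not make D-trace consistent.

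\begin{corollary}\label{c1}
Let $N=N_\infty$. There are constants $C,c>0$ such that, for large $n$ and $n^2\le p\le\exp(n^{1/6})$, some $\Omega'\in\U_0(144,C\log p)$ of dimension $p+1$, with marginal variances at most $C$, has the following property. With probability at least $0.9$, for every $\lambda\ge0$, every minimizer of \eqref{obj} satisfies $\|\hB-\Omega'\|_2\ge c$.
\end{corollary}

By Theorem \ref{t1}, SCIO has error $O_P\{(\log p)^{5/2}/\sqrt n\}=o_P(1)$ on this model.

\section{Discussion}

Within the framework of \cite{wu}, a coupling is safe exactly when each entry still pays a positive first-order price after its transpose has been selected. In particular, the paired group penalty becomes safe once any positive multiple of the $\ell_1$ penalty is added, at the cost of the factors $\kappa^{-1}$ in Theorem \ref{t1}.

Our examples have bounded degree and bounded marginal variances, but they contain a common factor, so $\|\Sigma\|_2$ is of order $p$. The class $\U_q(s,M)$ allows this and SCIO is unaffected by it. We do not address the subclass on which $\|\Sigma\|_2$ is bounded. We have treated D-trace without the eigenvalue constraint of \cite{zhang}, and the paired group penalty with the SCIO loss in place of the regression loss of \cite{fht}. For couplings with $\kappa=0$ that violate (A), we prove failure only in the sense of Theorem \ref{t2}. The number 144 has not been optimized.

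\section{Appendix}

Below, $C$ and $c$ are positive constants that may depend on $N$ and may change from line to line. Constants that also depend on the parameter $\varepsilon$ of Lemma \ref{l1} are written $C_\varepsilon$ and $c_\varepsilon$.

\subsection{Proof of Theorem \ref{t1}}

Convexity gives $N(x,1)\ge N(0,1)+\kappa x$ for $x\ge0$. Taking $x=1$ shows that $\kappa\le1$ and $N(1,0)=N(0,1)\le2$. By homogeneity and the sign condition, for every $b$ the convex function $a\mapsto N(a,b)$ is 2-Lipschitz and satisfies $N(a,b)\ge N(0,b)+\kappa|a|$.

Fix $j$, and let $\beta=\Omega e_j$, $h=\hat b_j-\beta$ and $\delta=\|\hS-\Sigma\|_\infty$. The column $\hat b_j$ minimizes $F$ when the other columns are held fixed. Hence
\[
\hS\hat b_j-e_j=-\lambda z,\qquad |z_i|\le2,\qquad z_i\hat b_{ij}\ge\kappa|\hat b_{ij}| .
\]
Since $|\hS\beta-e_j|_\infty\le M\delta\le\kappa\lambda/2$, the inequality $h\T\hS h\ge0$ implies $h\T z\le\kappa|h|_1/2$. Each product $h_iz_i$ is at least $\kappa|\hat b_{ij}|-2|\beta_i|$, and also at least $-2|h_i|$. It is therefore at least $\kappa|h_i|-3\min(|h_i|,|\beta_i|)$, and
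\begin{equation}\label{cone}
|h|_1\le\frac6\kappa\sum_i\min(|h_i|,|\beta_i|).
\end{equation}
In particular $|h|_1\le6M/\kappa$, so
\[
|h|_\infty\le M|\Sigma h|_\infty\le M(2\lambda+M\delta+\delta|h|_1)\le6M\lambda=:t .
\]
This holds for all columns, which proves the first bound. Next, $|\tilde\omega_{ij}|\le|\hat b_{ij}|$ gives
\[
|\tilde\omega_{ij}-\omega_{ij}|\le\min(t,|h_i|+2|\beta_i|)\le|h_i|+2\min(t,|\beta_i|).
\]
The second bound follows from \eqref{cone} and $\sum_i\min(t,|\beta_i|)\le st^{1-q}$.

\subsection{Construction of the model}

In the following lemma, $O$ is the set of proxies and $Y$ is the set of columns that select them by mistake. Part (c) is an exact primal-dual certificate, in the spirit of \cite{wainwright}, for the columns outside $O$.

\begin{lemma}\label{l1}
Let $\nu\in[1,2]$ and $0<\varepsilon\le1/2$. For every large $p$ there are $p\times p$ matrices $\Omega=\Sigma^{-1}$ and $Z$, an integer $k\ge cp$, and disjoint index sets $O,Y,W$ with $|O|=16$ and $|Y|=|W|=16k$, with the following properties. The constants are absolute.
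\begin{itemize}
\item[(a)] $\Omega\in\U_0(144,C)$, $\max_i\sigma_{ii}\le C/\varepsilon$, $\one_O\T\Sigma\one_O\le C$ and $\Sigma\one_Y=(\one_Y-\one_W)/2$.
\item[(b)] Some $p\times k$ matrix $Q$, with orthonormal columns supported on $Y$, satisfies $\Omega Q=\varepsilon Q$.
\item[(c)] For $j\notin O$, we have $|\Omega z_j|_1\le C$ and $|\one_Y\T z_j|\le16$. Let $S_j$ be the support of $\Omega e_j$, enlarged by $O$ if $j\in Y$. For $0<\lambda\le c$, the vector $b_j^*=\Omega(e_j-\lambda z_j)$ has support $S_j$, and
\[
z_{ij}=\sgn b^*_{ij}\ \ (i\in S_j\setminus O),\qquad z_{ij}=\nu\sgn b^*_{ij}\ \ (i\in S_j\cap O),\qquad |z_{ij}|\le\tfrac12\ \ (i\notin S_j).
\]
Moreover $b^*_{ij}=b^*_{ji}$ for $i,j\notin O$, and $b^*_{ij}=\beta_0:=3\lambda/(16\nu)$ for $i\in O$, $j\in Y$.
\end{itemize}
\end{lemma}

\noindent\textbf{Step 1: a network.}
Let $k=m^3$ be the largest cube with $16(4k+1)\le p$. We construct the model in dimension $16(4k+1)$ and extend $\Omega$ and $Z$ by identity blocks.

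Effective resistances in the torus $(\mathbb Z/m\mathbb Z)^3$ with unit conductances are bounded uniformly in $m$. Indeed, diagonalizing the Laplacian bounds them by $Ck^{-1}\sum_{\zeta\ne0}|\zeta|_2^{-2}\le C$, where $\zeta$ ranges over the frequencies in $(-\pi,\pi]^3$. Attach a new vertex $o$ to one vertex $v_0$ of the torus. Give all edges the same constant conductance $L_0$, so large that the effective resistance $R_v$ between $o$ and $v$ is at most $1/4$ for all $v$. Put $\rho_v=3/4-R_v$.

We use $4k+1$ \emph{sites}: $o$, and $t_v,u_v,w_v,y_v$ for each $v$ in the torus. The same letters denote the coordinates of a vector, and $h=o/(4\nu)$. Let $E_0\succ0$ be the matrix of the quadratic form
\[
h^2+L_0\Big\{(h-t_{v_0})^2+\sum_{\text{edges }vv'}(t_v-t_{v'})^2\Big\}+\sum_v\Big\{\frac{(u_v-t_v)^2}{\rho_v}+(u_v+2w_v+2y_v)^2+2y_v^2\Big\}.
\]
Under $\mathcal N(0,E_0^{-1})$, the variables $h$, $t_v-h$, $u_v-t_v$, $u_v+2w_v+2y_v$ and $y_v$ have variances $1$, $R_v$, $\rho_v$, $1$ and $1/2$. Hence $E_0^{-1}$ has bounded entries. Also $E_0(e_{y_v}-e_{w_v})=2e_{y_v}$.

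Define $Z_0$ column by column. The columns $o$ and $t_v$ are zero, column $u_v$ is $e_{y_v}$, and column $w_v$ is $e_{w_v}+e_{y_v}$. Column $y_v$ is the following vector.
\begin{itemize}
\item Its coordinate $o$ is $\nu$, so that $h=1/4$.
\item Its $t$-coordinates are the voltages of a unit current from $v$ to $o$, with voltage $h$ at $o$. Thus $t_v=1/4+R_v$, and all of them lie in $[1/4,1/2]$ by the maximum principle.
\item It has $u_v=w_v=y_v=1$, and $(u_{v'},w_{v'},y_{v'})=(t_{v'},-t_{v'}/2,0)$ for $v'\ne v$.
\end{itemize}
In this column $(u_v-t_v)/\rho_v=1$ and $L_0(t_{v_0}-h)=1$. By Kirchhoff's node law, the $t$-rows of $E_0Z_0$ vanish. Direct multiplication shows that the only nonzero entries of $E_0Z_0$ are the blocks
\begin{equation}\label{block}
\begin{pmatrix}1&2&2\\2&4&4\\2&4&6\end{pmatrix}
\begin{pmatrix}0&0&1\\0&1&1\\1&1&1\end{pmatrix}
+\begin{pmatrix}0&0&1\\0&0&0\\0&0&0\end{pmatrix}
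=\begin{pmatrix}2&4&6\\4&8&10\\6&10&12\end{pmatrix}
\end{equation}
on $(u_v,w_v,y_v)$, and the entries $(E_0Z_0)_{o,y_v}=(1/4-1)/(4\nu)=-3/(16\nu)$.

\medskip
\noindent\textbf{Step 2: matching the signs.}
The matrix $Z_0$ vanishes on part of the support of $E_0$, so it is not yet a subgradient. We correct this by replacing each site with 16 variables. Let $\chi_0=\one,\chi_1,\dots,\chi_{15}$ be orthogonal vectors in $\{-1,1\}^{16}$.

Call the pairs $ot_{v_0}$, $t_vt_{v'}$ for adjacent $v,v'$, $t_vu_v$ and $u_vw_v$ \emph{links}. The matrix $Z_0$ vanishes on every link, in both orders. The links form a graph of maximum degree 8. By Vizing's theorem, they can be colored with $1,\dots,9$ so that links of the same color are disjoint. Put $\nu_{ij}=\nu$ on the link $ot_{v_0}$ and $\nu_{ij}=1$ on the others. For $1\le l\le9$, with sums over the links of color $l$, set
\[
E_l=\varepsilon I+\sum_{ij}\{|(E_0)_{ij}|+1\}(e_i+e_j)(e_i+e_j)\T,\qquad Z_l=\sum_{ij}\nu_{ij}(e_ie_j\T+e_je_i\T).
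\]
Let $Z_{10}$ be the diagonal indicator matrix of the sites $t_v$ and $u_v$, and let $E_{10}=\varepsilon I+L_1Z_{10}$ for a large absolute constant $L_1$. For $l>10$ let $E_l=\varepsilon I$ and $Z_l=0$. Define
\[
\Omega=\frac1{16}\sum_{l=0}^{15}E_l\otimes\chi_l\chi_l\T,\qquad Z=\sum_{l=0}^{15}Z_l\otimes\chi_l\chi_l\T .
\]
By orthogonality,
\[
\Sigma=\frac1{16}\sum_lE_l^{-1}\otimes\chi_l\chi_l\T,\qquad \Omega Z=\sum_lE_lZ_l\otimes\chi_l\chi_l\T .
\]
Let $O$, $Y$ and $W$ consist of the variables at the sites $o$, $y_v$ and $w_v$. Each site has at most 8 neighbors, so (a) follows from Step 1. For (b), take the columns $e_{y_v}\otimes\chi_{15}/4$.

For (c), compare the $16\times16$ blocks of $16\Omega$ and $Z$ in the columns outside $O$. Write $J=\chi_0\chi_0\T$.
\begin{itemize}
\item On a link $ij$ of color $l$, the blocks are $(E_0)_{ij}J+\{|(E_0)_{ij}|+1\}\chi_l\chi_l\T$ and $\nu_{ij}\chi_l\chi_l\T$.
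\item On the diagonal at $t_v$ or $u_v$, the term $L_1\chi_{10}\chi_{10}\T$ dominates the first block, and the second is $\chi_{10}\chi_{10}\T$.
\item On the diagonal at $w_v$, the first block is $4J+3\chi_l\chi_l\T+\varepsilon(16I-J)$, where $l$ is the color of $u_vw_v$. At $y_v$ it is $6J+\varepsilon(16I-J)$. On $u_vy_v$ and $w_vy_v$ it is $2J$ and $4J$. In all four cases it is positive and the second block is $J$.
\item Elsewhere the first block vanishes. The second is $\nu J$ at $(o,y_v)$, and otherwise has entries in $[-1/2,1/2]$.
\end{itemize}
So, in these columns, the nonzero entries of $\Omega$ have absolute value at least $1/32$ and have the signs of the corresponding entries of $Z$. For $l\ge1$, the product $E_lZ_l$ is symmetric, has bounded entries, and is supported on the diagonal and the links. Together with \eqref{block}, this shows that $\Omega z_j$ is bounded and supported on $S_j$, and that $\Omega Z$ is symmetric outside the rows and columns in $O$. It equals $-3/(16\nu)$ on $O\times Y$, where $\Omega$ vanishes. Part (c) follows for small $\lambda$.

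\subsection{A lower bound for the diagonal}

Take the model of Lemma \ref{l1} with $\nu=\min_xN(x,1)$. For $\beta>0$ and $j\notin O$, let $b_j^\circ$ be obtained from $b_j^*$ by replacing the entries in $O\times Y$ by $\beta$. Put
\[
g_j=\hS b_j^\circ-e_j+\lambda z_j,\qquad \Gamma_j=(g_j)_{S_j}\T(\Sigma_{S_jS_j})^{-1}(g_j)_{S_j},\qquad \Gamma=\sum_{j\notin O}\Gamma_j .
\]

\begin{lemma}\label{l2}
Suppose that $0<\lambda\le c$, $\|\hS-\Sigma\|_\infty\le c_\varepsilon$ and $\max_j|g_j|_\infty\le c_\varepsilon\lambda$. Let $\tau\ge0$, and let $a,d\in\R^p$ be supported on $Y$, with $\hS(\tau\one_O+a)=0$. Then every minimizer of \eqref{obj} satisfies
\begin{equation}\label{key}
\sum_{i\in O}\hat b_{ii}\ge8\tau-16\lambda\sum_{j\in Y}\{N(a_j,\beta+d_j)-\nu(\beta+d_j)\}-C|d|_2^2-2\Gamma-C_\varepsilon .
\end{equation}
\end{lemma}

\noindent\textbf{Proof.}
Let $\ell_j(b)=\frac12b\T\hS b-e_j\T b+\lambda z_j\T b$ and $F^\circ=\sum_{j\notin O}\ell_j(b_j^\circ)$. Then
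\begin{equation}\label{expand}
\ell_j(b_j^\circ+h)=\ell_j(b_j^\circ)+g_j\T h+\tfrac12h\T\hS h .
\end{equation}

We first bound $F$ from below. Use $N(b_{ij},b_{ji})\ge|b_{ij}|+|b_{ji}|$ for $i,j\notin O$, and $N(b_{ij},b_{ji})\ge\nu|b_{ij}|$ for $i\in O$, $j\notin O$. By Lemma \ref{l1}(c),
\[
P(B)\ge\sum_{j\notin O}\big\{z_j\T b_j+\tfrac12|(b_j)_{S_j^c}|_1\big\}.
\]
Fix $j\notin O$ and write $S=S_j$. Since $|S|\le C$ and $\Sigma\succeq cI$, we have $\hS_{SS}\succeq\Sigma_{SS}/2$. Let $r$ equal $(\hS_{SS})^{-1}(g_j)_S$ on $S$ and zero elsewhere. The vector $g_j-\hS r$ vanishes on $S$, and its entries are at most $C_\varepsilon|g_j|_\infty\le\lambda/2$ in absolute value. From $(h+r)\T\hS(h+r)\ge0$ we obtain
\[
g_j\T h+\tfrac12h\T\hS h\ge(g_j-\hS r)\T h-\tfrac12r\T\hS r\ge-\tfrac\lambda2|h_{S^c}|_1-\Gamma_j .
\]
Take $h=b_j-b_j^\circ$, sum over $j$, and discard the quadratic terms of the columns in $O$. This gives
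\begin{equation}\label{low}
F(B)\ge F^\circ-\Gamma-\sum_{i\in O}b_{ii}\quad\text{for all }B.
\end{equation}

Next we construct a competitor $B'$. For $j\notin O$ let $b'_j=b_j^\circ+d_j\one_O$. For $i\in O$ let $b'_i=\tau\one_O+a+f_i$, where $f_i$ has $j$th entry $x_*b^*_{ij}$ for $j\notin O\cup Y$ and is zero elsewhere. Then $|f_i|_1\le C$. Since $\hS(\tau\one_O+a)=0$, the columns in $O$ contribute at most $C_\varepsilon-16\tau$ to the loss. The matrix $B'$ is symmetric outside the rows and columns in $O$, and $N(x_*b,b)=\nu|b|$. Therefore
\[
P(B')=\sum_{j\notin O}z_j\T b'_j+16D+256\tau,\qquad D=\sum_{j\in Y}\{N(a_j,\beta+d_j)-\nu(\beta+d_j)\}.
\]
For $j\in Y$ we have $O\subset S_j$, so $d_jg_j\T\one_O\le\Gamma_j+d_j^2\one_O\T\Sigma\one_O/4$. Using \eqref{expand} and $\lambda\le1/32$, we find
\[
F(B')\le F^\circ+\Gamma+C|d|_2^2+16\lambda D-8\tau+C_\varepsilon .
\]
Combining this with \eqref{low} and $F(\hB)\le F(B')$ proves the lemma.

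\subsection{Proof of Theorem \ref{t2}}

Take $\varepsilon=1/2$. Let $\theta=\eta'\lambda$, where $\eta'\le1$ is a small constant depending on $\eta$. If $c(N,\eta)$ is small enough, then $1/k\le\theta\lambda$. Define
\[
\psi=\Sigma\one_Y,\qquad v=\frac{\one_Y}{8k}+\theta\one_O,\qquad \hS=(I-\psi v\T)\Sigma(I-v\psi\T)\succeq0 .
\]
By Lemma \ref{l1}(a), $|\psi|_\infty=1/2$, $\psi\T\one_O=0$ and $\psi\T v=1$. Hence $\hS v=0$. Moreover $\Sigma v=\theta\Sigma\one_O+\psi/(8k)$ and $v\T\Sigma v\le C\theta\lambda$. It follows that $\|\hS-\Sigma\|_\infty\le C\theta\le\eta\lambda$. We take $\eta'$ small enough that also $\|\hS\Omega-I\|_\infty<\lambda$, so that a minimizer exists.

Choose $\beta=\beta_0+\theta$, so that $b_j^\circ=b_j^*+\theta\,1\{j\in Y\}\one_O$. Since $\Sigma b_j^*=e_j-\lambda z_j$,
\[
g_j=\theta\,1\{j\in Y\}\Sigma\one_O-(\psi\T b_j^\circ)\Sigma v-(v\T\Sigma b_j^\circ)\psi+(v\T\Sigma v)(\psi\T b_j^\circ)\psi .
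\]
For $j\notin O$, Lemma \ref{l1}(c) gives
\[
\psi\T b_j^\circ=\one_Y\T(e_j-\lambda z_j)=1\{j\in Y\}+O(\lambda),\qquad v\T\Sigma b_j^\circ=v\T(e_j-\lambda z_j)+O(\theta^2)=O(\theta\lambda).
\]
The leading parts of the first two terms of $g_j$ cancel. Thus $|g_j|_\infty\le C\lambda^2$ and $\Gamma\le Cp\lambda^4$.

There is $x>0$, depending only on $N$ and $\eta'$, with
\[
N(x,1)-\nu\le\eta'x/8 .
\]
Indeed, if $\kappa<0$, then $x_*>0$ and we take $x=x_*$. If $\kappa=0$, then $\nu=N(0,1)$ and $N(x,1)-\nu=o(x)$ as $x\downarrow0$.

Apply Lemma \ref{l2} with $a=x\beta\one_Y$, $d=0$ and $\tau=8k\theta x\beta$, so that $\tau\one_O+a$ is a multiple of $v$. The penalty term in \eqref{key} is $256k\lambda\beta\{N(x,1)-\nu\}\le4\tau$. Hence
\[
\sum_{i\in O}\hat b_{ii}\ge4\tau-Cp\lambda^4-C,\qquad \tau\ge c\,\eta'x\,p\lambda^2 .
\]
The theorem follows when $\lambda$ is small and $p\lambda^2$ is large.

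\subsection{Proof of Theorem \ref{t3}}

We may assume that \eqref{range} is nonempty. By taking $C_0/c_0$ large, we then make $n/\log p$ and $k/n$ as large as needed. Write $\hS=\mathbf X\T\mathbf X/n$, where $\mathbf X$ has $n-1$ independent $\mathcal N(0,\Sigma)$ rows. Take $\beta=\beta_0$, so that
\[
g_j=(\hS-\Sigma)\Omega e_j-\lambda(\hS-\Sigma)\Omega z_j .
\]
For a fixed vector $b$ and a fixed set $S$, the Gaussian fourth moment formula gives
\[
\mathbf E\,\big|(\Sigma_{SS})^{-1/2}\{(\hS-\Sigma)b\}_S\big|_2^2\le3|S|\,b\T\Sigma b/n .
\]
For $b=\Omega e_j$ and $b=\Omega z_j$, Lemma \ref{l1} gives $b\T\Sigma b\le C$, \emph{with no dependence on $\varepsilon$}. By Markov's inequality, with probability at least $0.995$,
\begin{equation}\label{ev1}
\sup_{0<\lambda\le c}\Gamma\le Ck/n,\qquad \one_O\T\hS\one_O\le C,\qquad \one_Y\T\hS\one_Y\le Ck .
\end{equation}

By Lemma \ref{l1}(b), $\sqrt\varepsilon\,\mathbf XQ$ is an $(n-1)\times k$ standard Gaussian matrix. Its smallest singular value is at least $\sqrt k-\sqrt n-t$ with probability at least $1-e^{-t^2/2}$ \citep[Theorem II.13]{ds}. Combining this with Bernstein's inequality and a union bound, we have, with probability at least $0.995$,
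\begin{equation}\label{ev2}
(\mathbf XQ)(\mathbf XQ)\T\succeq\frac{k}{4\varepsilon}I,\qquad \|\hS-\Sigma\|_\infty\le C_\varepsilon\sqrt{\frac{\log p}n}.
\end{equation}
On these events, if $C_0$ is large depending on $\varepsilon$, then for all $\lambda$ in \eqref{range} a minimizer exists and the first three hypotheses of Lemma \ref{l2} hold.

Let $\tau\ge0$. By \eqref{ev2} there is a vector $\xi$ in the range of $Q$ such that
\[
\mathbf X(\tau\one_O+x_*\beta\one_Y+\xi)=0,\qquad |\xi|_2^2\le\frac{4\varepsilon}k|\mathbf X(\tau\one_O+x_*\beta\one_Y)|_2^2\le C\varepsilon n\Big(\frac{\tau^2}k+\lambda^2\Big).
\]
Apply Lemma \ref{l2} with $a=x_*\beta\one_Y+\xi$ and $d=\mu\xi$. By (A) and homogeneity, the penalty term in \eqref{key} is at most $16L\lambda|\xi|_2^2/\beta\le C|\xi|_2^2$. Also $n\lambda^2\le p/n\le Ck/n$ by \eqref{range}. Consequently
\[
\sum_{i\in O}\hat b_{ii}\ge8\tau-C_1\frac{\varepsilon n\tau^2}k-C_1\frac kn-C_\varepsilon ,
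\]
where $C_1$ does not depend on $\varepsilon$. The choice $\tau=4k/(C_1\varepsilon n)$ gives
\[
\sum_{i\in O}\hat b_{ii}\ge\Big(\frac{16}{C_1\varepsilon}-C_1\Big)\frac kn-C_\varepsilon .
\]
Fix $\varepsilon$ so small that the first term is at least $17p/n$. Then choose $C_0$ so large that \eqref{range} forces $p/n\ge C_\varepsilon$. Since $|O|=16$, the theorem follows.

\subsection{Proof of Corollary \ref{c1}}

Append to the model of Lemma \ref{l1} an independent coordinate $*$ of variance $1/V$, where $V=C_2\log p$. Call the resulting precision matrix $\Omega'$, and add a zero row to $Q$. We work on the events \eqref{ev1} and \eqref{ev2}, with the entrywise bound extended to the new coordinate, and on the event $\hat\sigma_{**}\le2/V$. Together they have probability at least $0.9$. Suppose that $\|\hB-\Omega'\|_2\le c$ for a small constant $c\le1$. We derive a contradiction for every $\lambda$.

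\medskip
\noindent\textbf{Case 1:} $C_0\sqrt{\log p/n}\le\lambda\le c_0$. This is the range \eqref{range}, since $p\ge n^2$. Hold row and column $*$ of $\hB$ fixed. The remaining block minimizes \eqref{obj} with the additional linear term $\sum_j\hat b_{*j}\,\zeta\T b_j$, where $\zeta=(\hat\sigma_{i*})_{i\le p}$. Here $|\zeta|_\infty\le C_\varepsilon\sqrt{\log p/n}$ and $\sum_{j\le p}\hat b_{*j}^2\le1$.

For $j\notin O$, this term adds $\hat b_{*j}\zeta$ to $g_j$, which replaces $\Gamma$ by at most $2\Gamma+C_\varepsilon$. For $i\in O$, positive semidefiniteness shows that the sum of the quadratic term and the new term is at least $-\hat\sigma_{**}/2$. At the competitor, the new term of such a column is bounded, because $\mathbf X(\tau\one_O+a)=0$ implies $\zeta\T(\tau\one_O+a)=0$. The proofs of Lemma \ref{l2} and Theorem \ref{t3} therefore apply, with constants $\varepsilon,C_0,c_0$ that do not depend on $C_2$. They give $\max_{i\in O}\hat b_{ii}\ge p/n\ge n$, a contradiction. From now on $\varepsilon$ is fixed.

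\medskip
\noindent\textbf{Case 2:} $\lambda<C_0\sqrt{\log p/n}$. The KKT condition implies $\|\hS\hB+\hB\hS-2I\|_\infty\le2\lambda$. Its $(*,*)$ entry gives $e_*\T\hS\hat b_*\ge1/2$, so $\hat b_*\T\hS\hat b_*\ge V/8$ by the Cauchy--Schwarz inequality. By \eqref{ev2},
\[
|Q\T\hS\hat b_*|_2^2\ge\frac{kV}{32\varepsilon n}.
\]
On the other hand, $\|Q\T\hB\|_2\le\varepsilon+c\le2$. Column $*$ of the KKT condition then gives
\[
|Q\T\hS\hat b_*|_2\le2|\hS e_*|_2+2\lambda\sqrt p\le C\sqrt{p\log p/n},
\]
with $C$ independent of $C_2$. The two bounds are incompatible when $C_2$ is large.

\medskip
\noindent\textbf{Case 3:} $\lambda>c_0$. Let $\delta'=\|\hS\Omega'-I\|_\infty$, so that $\delta'\le C(\log p)^{3/2}/\sqrt n=o(1)$. Optimality of $\hB$ among its multiples, followed by convexity, gives
\[
\tr\hB-\lambda\|\hB\|_1=\tr(\hB\hS\hB)\ge2\tr(\Omega'\hS\hB)-\tr(\Omega'\hS\Omega').
\]
Therefore $\tr(\Omega'-\hB)\ge(\lambda-2\delta')\|\hB\|_1-\delta'\|\Omega'\|_1$. Let $K$ bound the marginal variances, so that $\omega'_{ii}\ge1/K$. If $c\le1/(2K)$, then $\|\hB\|_1\ge p/(2K)$, while $\|\Omega'\|_1\le Cp$. For large $n$ we obtain $(p+1)c\ge\tr(\Omega'-\hB)\ge c_0p/(4K)$, which is false for small $c$.

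\end{document}
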